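# A short proof of the $L_1$ asymptotics of the gamma kernel estimator and the smoothed histogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouezmarni, Mesfioui and Rolin (2003) gave an expansion of the expected $L_1$ error on $[0,M]$ of the gamma kernel estimator and the smoothed histogram, together with bounds of order $n^{-2/5}$. We derive the expansion for both estimators at once from the ordinary central limit theorem and dominated convergence. The proof needs no Berry–Esseen inequality, no Stirling or Bessel asymptotics, and no separate analysis near the origin. The density is assumed to be bounded, $C^2$ on $[0,M]$, and to follow its tangent up to a quadratic error just to the right of $M$. For densities supported on $[0,M]$, the last condition means $f(M)=f'(M)=0$. The original statement does not spell this out, and we show that the expansion is false without it.

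*Key words and phrases:* Gamma kernel, smoothed histogram, $L_1$ error, central limit theorem, uniform integrability.
*MSC 2020:* Primary 62G07; secondary 62G20.

## 1 Introduction

A symmetric kernel applied to nonnegative data sends mass across the origin, and the estimate is biased there. The smoothed histogram of Gawronski and Stadtmüller (1980) and the gamma kernel estimator of Chen (2000) avoid this by using kernels carried by $[0,\infty)$. Their expected $L_1$ error is the subject of the main result, Theorem 3.1, of Bouezmarni, Mesfioui and Rolin (2003), hereafter BMR.

BMR follow the method developed for the standard kernel by Devroye and Penrod (1984) and Devroye and Györfi (1985); see also Hall and Wand (1988). The same strategy was used for beta kernels by Bouezmarni and Rolin (2003) and for Dirichlet kernels by Ouimet and Tolosana-Delgado (2022). In BMR it requires:

- a Berry–Esseen type inequality for first absolute moments;
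- Stirling bounds on the kernels, valid up to the origin;
- integrated expansions of the bias and the standard deviation, the latter with separate interior and boundary regimes;
- a perturbation inequality for a special function $\psi$.

The bias and variance expansions rest in turn on earlier work, done separately for each estimator.

Two observations shorten the argument. The first is that no rate of normal approximation is needed. At a fixed point $x>0$ the normalized error converges in law, and its second moment is at most a constant times $x^{-1/2}$. This one bound justifies both taking expectations and integrating in $x$. The second is that both kernels are densities of a variable $h(S+U)$, where $S$ has mean and variance $x/h$. One Taylor expansion then gives both biases, and one elementary integral gives both variances.

The tools themselves are classical. The treatment of the bias is the usual probabilistic approach to positive approximation operators (Feller (1971), Chapter VII). Pointwise normality of asymmetric kernel estimators is commonly proved by Lindeberg's theorem, as in Ouimet and Tolosana-Delgado (2022). A Poisson variable plus a uniform one appears, for another purpose, in Ouimet (2021). The Poisson case of our integral is given in an equivalent form by Raşa (2014). Our contribution is to assemble these tools into a short and complete proof.

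Section 2 describes the kernels. Section 3 proves the main theorem and then adds two complements, the lower bound and the necessity of the condition at $M$. Section 4 carries the argument over to generalized kernels.

## 2 The gamma kernel and the smoothed histogram

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,\infty)$. Both estimators have the form

$$\hat f(x)=\frac1n\sum_{i=1}^n K_h(x,X_i),\qquad h>0 .$$

Write $\lambda=x/h$. The gamma kernel is

$$K_h(x,t)=\frac{t^{\lambda}e^{-t/h}}{h^{\lambda+1}\Gamma(\lambda+1)},$$

and the kernel of the smoothed histogram is

$$K_h(x,t)=\frac1h\,e^{-\lambda}\frac{\lambda^j}{j!}\qquad\text{for } jh<t\le (j+1)h,\quad j=0,1,\dots$$

For the histogram one usually takes $1/h$ to be an integer. All our results hold with or without that restriction.

In both cases $K_h(x,\cdot)$ is the density of

$$T=h(S+U),$$

where $S$ and $U$ are independent with the following laws.

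| Estimator | $S$ | $U$ | $a=EU$ |
|---|---|---|---|
| Gamma kernel | gamma, shape $\lambda$, scale 1 | standard exponential | $1$ |
| Smoothed histogram | Poisson, mean $\lambda$ | uniform on $(0,1)$ | $1/2$ |

In particular, $E\hat f(x)=Ef(T)$.

### 2.1 Preliminaries

The variable $S$ has mean $\lambda$, variance $\lambda$, and fourth central moment at most $3\lambda^2+6\lambda$. Since $T-x=h(S-\lambda)+hU$, we have

$$E(T-x)=ah,\qquad E(T-x)^2=xh+h^2EU^2,\qquad E(T-x)^4=O(h^2)\quad(h\to0). \tag{1}$$

**Lemma 2.1** *For either kernel and every $x>0$,*

$$\sqrt{xh}\int K_h(x,t)^2\,dt\le1,\qquad \lim_{h\to0}\sqrt{xh}\int K_h(x,t)^2\,dt=\frac1{2\sqrt\pi}, \tag{2}$$

*and*

$$\sup_tK_h(x,t)\le \frac{2}{\sqrt{xh}}\qquad\text{if } h\le x/2. \tag{3}$$

**Proof.** For the gamma kernel, put $q(\theta)=\cos^2\theta$ on $|\theta|<\pi/2$. For the histogram, put $q(\theta)=e^{-2(1-\cos\theta)}$ on $|\theta|<\pi$. Set $q=0$ elsewhere, and let $Q(\lambda)=\frac1{2\pi}\int q^\lambda$.

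In both cases $q(\theta)=1-\theta^2+o(\theta^2)$ at the origin. Also $q(\theta)\le e^{-\theta^2/3}$, because $\cos\theta\le e^{-\theta^2/2}$ and $1-\cos\theta\ge2\theta^2/\pi^2$ on the respective intervals. Hence

$$\sqrt\lambda\,Q(\lambda)=\frac1{2\pi}\int q(u/\sqrt\lambda)^\lambda\,du$$

is at most $1$. By dominated convergence it tends to $\frac1{2\pi}\int e^{-u^2}du=\frac1{2\sqrt\pi}$ as $\lambda\to\infty$.

In the gamma case, the characteristic function of $S+U$ has modulus $(1+\xi^2)^{-(\lambda+1)/2}$, and we substitute $\xi=\tan\theta$. In the Poisson case, that of $S$ has modulus $e^{-\lambda(1-\cos\theta)}$, and we use Fourier series. In both cases Parseval's identity and Fourier inversion give

$$h\int K_h(x,t)^2\,dt=Q(\lambda),\qquad hK_h(x,t)\le Q\Big(\frac{\lambda-1}2\Big)\le\frac2{\sqrt\lambda},$$

the inequalities being valid for $\lambda\ge2$. Since $\sqrt{xh}=h\sqrt\lambda$, the lemma follows. ∎

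Throughout, $Z$ is standard normal and $\Rightarrow$ denotes convergence in law. We use two textbook facts (Billingsley (1995), Theorems 27.2 and 25.12).

**(F1)** Let $W_n$ be a sum of independent centred variables, each bounded in absolute value by a constant $\eta_n\to0$. If $\operatorname{Var}W_n\to v^2$, then $W_n\Rightarrow vZ$. (For $v=0$ this is Chebyshev's inequality.)

**(F2)** If $Y_n\Rightarrow Y$ and $\sup_nEY_n^2<\infty$, then $E|Y_n|\to E|Y|$.

## 3 $L_1$ rates of convergence for the two estimators

Fix $0<M<\infty$. Derivatives at $M$ are taken from the left. Our hypothesis is:

**(H)** *The density $f$ is bounded, its restriction to $[0,M]$ is $C^2$, and $f(t)=f(M)+f'(M)(t-M)+O((t-M)^2)$ as $t\downarrow M$.*

A bounded $C^2$ density on $[0,\infty)$ satisfies (H) for every $M$. BMR consider densities in $C^2([0,M])$ that vanish beyond $M$. For these, (H) says exactly that $f(M)=f'(M)=0$, and Proposition 3.3 shows that their theorem fails otherwise. Thus (H) covers every density for which their statement is true.

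Define

$$\alpha(x)=\sqrt{\frac{f(x)}{2\sqrt{\pi x}}},\qquad \beta(x)=af'(x)+\tfrac12xf''(x),\qquad \psi(u)=E|Z-u|,$$

$$A=\int_0^M\alpha,\qquad D=\int_0^M|\beta|,\qquad B_M(f)=A^{4/5}D^{1/5},\qquad J_{hn}=\int_0^M|\hat f-f| .$$

We write $s=n^{-1/2}h^{-1/4}$ and consider sequences of pairs $(h,n)$ such that

$$h\to0,\qquad n\sqrt h\to\infty . \tag{4}$$

The second condition says that $s\to0$.

**Theorem 3.1** *Let $f$ satisfy (H), and let $\hat f$ be either estimator. Under (4),*

$$E(J_{hn})=J(h,n)+o\big(h+n^{-1/2}h^{-1/4}\big), \tag{5}$$

*where*

$$J(h,n)=\int_0^M s\,\alpha(x)\,\psi\Big(\frac{h|\beta(x)|}{s\,\alpha(x)}\Big)dx=\int_0^ME\,|h\beta(x)+s\alpha(x)Z|\,dx. \tag{6}$$

*The second integrand defines the first where $\alpha(x)=0$. Moreover,*

$$J(h,n)\le\sqrt{2/\pi}\,As+Dh, \tag{7}$$

$$\limsup_{n\to\infty}\ \inf_{h>0}\ n^{2/5}E(J_{hn})\le C^*B_M(f),\qquad C^*=5(8\pi)^{-2/5}. \tag{8}$$

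*If $AD>0$, then $\limsup n^{2/5}E(J_{hn})\le C^*B_M(f)$ for any bandwidths satisfying*

$$h\sim\Big(\frac{\sqrt{2/\pi}\,A}{4D}\Big)^{4/5}n^{-2/5}. \tag{9}$$

*If $f$ also vanishes beyond $M$, then $AD>0$, and all these assertions remain true with $J_{hn}$ replaced by $\int_0^\infty|\hat f-f|$.*

We decompose the error into its bias and its random part:

$$\hat f(x)-f(x)=B(x)+sW_n(x),\qquad B(x)=Ef(T)-f(x).$$

The two lemmas below assume (H), (4) and $h\le1$. The letter $c$ denotes constants depending only on $f$ and $M$.

**Lemma 3.1** *For $0<x<M$, we have $|B(x)|\le ch$ and $B(x)/h\to\beta(x)$.*

**Proof.** Let $g$ equal $f$ on $[0,M]$ and continue along the tangent at $M$. Then $g'$ is Lipschitz, and (H) gives $|f(t)-g(t)|\le c(t-M)_+^2$. Therefore

$$|f(t)-f(x)-f'(x)(t-x)|\le c(t-x)^2\qquad(0\le x\le M,\ t\ge0). \tag{10}$$

Taking $t=T$ and using (1) gives $|B(x)|\le ch$.

Since $f$ is bounded and twice differentiable at $x$, we can write

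$$f(t)-f(x)=f'(x)(t-x)+\big\{\tfrac12f''(x)+\varepsilon(t)\big\}(t-x)^2,$$

where $\varepsilon$ is bounded and tends to $0$ at $x$. By (1), $T\to x$ in probability, so $E\varepsilon(T)^2\to0$. The Cauchy–Schwarz inequality and (1) then give $E|\varepsilon(T)(T-x)^2|=o(h)$. The other terms have expectation $h\beta(x)+O(h^2)$. ∎

**Lemma 3.2** *For $0<x<M$, we have $EW_n(x)^2\le c/\sqrt x$ and $W_n(x)\Rightarrow\alpha(x)Z$.*

**Proof.** By independence,

$$EW_n(x)^2=\sqrt h\int K_h(x,t)^2f(t)\,dt-\sqrt h\,\{Ef(T)\}^2 .$$

By (2), this is at most $\|f\|_\infty/\sqrt x$. The last term tends to $0$. By (3), for small $h$, replacing $f(t)$ by $f(x)$ changes the first term by at most $2x^{-1/2}E|f(T)-f(x)|$, which also tends to $0$. So (2) gives $EW_n(x)^2\to\alpha(x)^2$.

The variable $W_n(x)$ is the sum of the independent centred variables $\{K_h(x,X_i)-EK_h(x,X_i)\}/(ns)$. By (3), these are eventually bounded by $2s/\sqrt x\to0$, and (F1) applies. ∎

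### 3.1 Proof of Theorem 3.1

*The expansion.* Put $p_n=h/(h+s)$ and

$$\Phi(p)=\int_0^ME\,|p\beta(x)+(1-p)\alpha(x)Z|\,dx .$$

The function $\Phi$ is continuous, and $J(h,n)=(h+s)\Phi(p_n)$. We must show that $E(J_{hn})/(h+s)-\Phi(p_n)\to0$. By compactness of $[0,1]$, it suffices to do so along subsequences on which $p_n$ converges, say to $p$.

For each $x\in(0,M)$, the two lemmas give

$$Y_n(x):=\frac{\hat f(x)-f(x)}{h+s}=p_n\frac{B(x)}h+(1-p_n)W_n(x)\ \Rightarrow\ p\beta(x)+(1-p)\alpha(x)Z$$

and $EY_n(x)^2\le c/\sqrt x$. By (F2), $E|Y_n(x)|$ converges to the integrand of $\Phi(p)$. It is also bounded by the integrable function $cx^{-1/4}$. Dominated convergence yields

$$\frac{E(J_{hn})}{h+s}=\int_0^ME|Y_n(x)|\,dx\longrightarrow\Phi(p),$$

which proves (5).

*The upper bounds.* Inequality (7) is the triangle inequality in (6), since $E|Z|=\sqrt{2/\pi}$. If $h\sim\gamma n^{-2/5}$ with $\gamma>0$, then (5) and (7) give

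$$\limsup n^{2/5}E(J_{hn})\le\sqrt{2/\pi}\,A\gamma^{-1/4}+D\gamma .$$

The infimum of the right side over $\gamma>0$ is $C^*B_M(f)$, which proves (8). When $AD>0$, it is attained at the constant in (9).

*Densities vanishing beyond $M$.* Here $A>0$. If $D$ were $0$, then $(x^{2a}f')'=2x^{2a-1}\beta$ would vanish. This would force $f'=0$, and so $f=f(M)=0$ on $[0,M]$, which is impossible.

It remains to show that $E\int_M^\infty\hat f=o(h)$. By (10) at $x=M$,

$$f(t)\le c(M-t)_+^2\le 2ch\,e^{(M-t)/\sqrt h}.$$

For $u\ge0$, $Ee^{-uS}$ equals $(1+u)^{-\lambda}$ or $\exp\{-\lambda(1-e^{-u})\}$, and both are at most $\exp(-\lambda u+\lambda u^2/2)$. Taking $u=\sqrt h$ and using $T\ge hS$, we obtain

$$\int_M^\infty Ef(T)\,dx\le2ch\int_M^\infty e^{(M-x)/\sqrt h+x/2}\,dx=O(h^{3/2}).\qquad ∎$$

The proof of the main theorem is now complete. The rest of the paper contains complements.

### 3.2 The lower bound

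The next result is Theorem 3.2 of BMR. Its first part uses the convexity argument of Devroye and Györfi (1985), as BMR do. The second part justifies taking the infimum over all bandwidths, including those that violate (4).

**Theorem 3.2** *Let $f$ satisfy (H), and put $C=\inf_{u>0}\psi(u)/u^{1/5}$. For either estimator, under (4),*

$$\liminf n^{2/5}E(J_{hn})\ge CB_M(f).$$

*If $f$ also vanishes beyond $M$, then*

$$\liminf_{n\to\infty}\ \inf_{h>0}\ n^{2/5}E(J_{hn})\ge CB_M(f).$$

**Proof.** We may assume $AD>0$. By the symmetry of $Z$,

$$J(h,n)=E\int_0^M\big|h|\beta|-s\alpha Z\big|\ \ge\ E|hD-sAZ|=sA\,\psi\Big(\frac{hD}{sA}\Big).$$

The right side is at least $\max(hD,\sqrt{2/\pi}\,sA)$, so (5) gives $E(J_{hn})\sim J(h,n)$. It is also at least $C(sA)^{4/5}(hD)^{1/5}=CB_M(f)n^{-2/5}$. This proves the first assertion.

For the second, it suffices to show that any sequence with $n\to\infty$ and $E(J_{hn})=O(n^{-2/5})$ satisfies (4). If not, a subsequence falls into one of the following cases. We use $E(J_{hn})\ge\int_0^M|B|$ in the first two.

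(i) *$h\to\infty$.* The density of $U$ is at most $1$, so $K_h\le1/h$. Hence $\int_0^M|B|\ge1-M/h\to1$.

(ii) *$h\to h_0\in(0,\infty)$.* The bias is jointly continuous in $(h,x)$, because $f$ is bounded and continuous. At $(h_0,M)$ it equals $Ef(T)>0$. Hence $\int_0^M|B|$ stays away from $0$.

(iii) *$n\sqrt h$ is bounded.* Put $m=n\lceil(nh)^{-1/2}\rceil$. Then $h\to0$ and $m\sqrt h\sim\sqrt n$, so $(h,m)$ satisfies (4). The estimator based on $m$ observations is an average of $m/n$ copies of the one based on $n$. The triangle inequality and the first part of the proof give

$$E(J_{hn})\ge E(J_{hm})\sim J(h,m)\ge\{\sqrt{2/\pi}\,A+o(1)\}\,n^{-1/4}.$$

Each case contradicts $E(J_{hn})=O(n^{-2/5})$. ∎

### 3.3 The condition at the right endpoint

The extra bias of the gamma kernel at a finite right endpoint is discussed by Ouimet (2026, Remark 2), who imposes a matching condition there in a minimax setting. For the expansion (5), such a condition is necessary.

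**Proposition 3.3** *Let $f\in C^2([0,M])$ be a density that vanishes beyond $M$. For either estimator, (5) holds along all sequences satisfying (4) if and only if $f(M)=f'(M)=0$.*

**Proof.** Sufficiency follows from Theorem 3.1. Suppose that $f(M)$ and $f'(M)$ are not both zero. The pointwise limit in Lemma 3.1 did not use the condition at $M$, so Fatou's lemma gives

$$\liminf_{h\to0}\ h^{-1}\int_0^{M-\sqrt h}|B|\ge D .$$

The tangent extension $g$ still has a Lipschitz derivative. By (1), uniformly on $[0,M]$,

$$B(x)=O(h)-E\big[g(T)1_{\{T>M\}}\big]=O(h)-f(M)P(T>M)-f'(M)E(T-M)_+ .$$

Take $x=M-u\sqrt h$ with $0<u<1$. Since $(S-\lambda)/\sqrt\lambda\Rightarrow Z$, we have $(T-M)/\sqrt h\Rightarrow\sqrt MZ-u$, with bounded second moments. If $f(M)>0$, then $|B(x)|/\sqrt h\to\infty$. If $f(M)=0$, then $|B(x)|/\sqrt h\to|f'(M)|\,E(\sqrt MZ-u)_+>0$. In both cases Fatou's lemma gives

$$\liminf_{h\to0}\ h^{-1}\int_{M-\sqrt h}^M|B|=\liminf_{h\to0}\int_0^1\frac{|B(M-u\sqrt h)|}{\sqrt h}\,du>0 .$$

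Adding the two parts, we get $\liminf E(J_{hn})/h>D$.

Now choose $h=1/\lceil n^{1/5}\rceil$. Then (4) holds and $s=o(h)$, so (5) would imply $E(J_{hn})/h\to D$. Hence (5) fails. ∎

Integrating the error over $[0,\infty)$ only increases it, so the expansion fails in that version too.

## 4 $L_1$ rates of convergence for generalized kernels

The argument of Section 3.1 is not tied to the two kernels. Let $\hat f(x)=n^{-1}\sum_iK(x,h,X_i)$, with $K$ measurable, and write $B(x)$ and $\sigma_n(x)$ for its bias and standard deviation.

**Theorem 4.1** *Let $I$ be an interval and let $g_2,g_3\in L_1(I)$, with $g_3\ge0$. Let $\delta_n,s_n>0$ and $r_n=\delta_n+s_n$. Assume that*

*(G1) $\ \sup_t|K(x,h,t)|=o(nr_n)$ for almost every $x\in I$;*

*(G2) $\ \int_I\big(|B-\delta_ng_2|+|\sigma_n-s_ng_3|\big)=o(r_n)$.*

*Then*

$$E\int_I|\hat f-f|=\int_IE\,|\delta_ng_2(x)+s_ng_3(x)Z|\,dx+o(r_n).$$

**Proof.** Let $e_n$ be the integrand in (G2) divided by $r_n$. Every subsequence has a further subsequence along which $\delta_n/r_n\to p$ and $\sum_n\int_Ie_n<\infty$. Along it, $e_n\to0$ almost everywhere.

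For almost every $x$, the variable $Y_n(x)=\{\hat f(x)-f(x)\}/r_n$ therefore has mean tending to $pg_2(x)$ and standard deviation tending to $(1-p)g_3(x)$. By (G1), (F1) and (F2),

$$E|Y_n(x)|\to E|pg_2(x)+(1-p)g_3(x)Z|.$$

The integrable function $|g_2|+g_3+\sum_ne_n$ dominates $E|Y_n|$, and we conclude as in Section 3.1. ∎

In Section 4 of BMR, $\delta_n=h^{\psi_2}$, $s_n=n^{-1/2}h^{-\psi_3/2}$, and the kernel is bounded by $h^{-\psi_1}g_1(x)$, which we read as a bound on $|K|$. Their Conditions A imply (G1) and (G2) provided that $n^{-1}h^{-\psi_1}=o(r_n)$. This proviso is automatic when $\psi_1\le\psi_3$, as in their Examples 1 and 2.

It cannot be dropped in general. Take $f$ uniform on $[0,1]$, $K(x,h,t)=1-h+h^{-2}1_{\{t\le h^3\}}$ and $h=n^{-1/2}$. Conditions A hold with $\psi_1=2$, $\psi_2=\psi_3=1$, $g_2=0$ and $g_3=1$. The expected error is at most $2n^{-1/2}$, whereas the leading term of the expansion is $\sqrt{2/\pi}\,n^{-1/4}$.

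## 5 Conclusion

Under (H), the $L_1$ expansion for the gamma kernel estimator and the smoothed histogram follows from a pointwise central limit theorem and an integrable bound on the second moment. The only kernel properties needed for (5) are the moments (1) and Lemma 2.1. For $C^2$ densities supported on $[0,M]$, hypothesis (H) is also necessary. The Berry–Esseen approach additionally bounds the error of the normal approximation at a finite sample size, but that information is not needed for the theorem.
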